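\documentclass[11pt,leqno]{article}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\scal}[2]{\left\langle{#1},{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\To}{\rightrightarrows}
\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\boxedeqn}[1]{\begin{equation}\boxed{\;#1\;}\end{equation}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{{\rm\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
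\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}

\title{\textsc{Stable paramonotonicity:\\ primal recovery and the speed of operator splitting}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
For paramonotone operators, a single solution of the Attouch--Th\'era dual problem determines every zero of the sum. We determine when this principle survives errors, and find that the same condition governs the speed of algorithms. Every class of maximally monotone operators that is closed under scaling and affine changes of variables obeys a dichotomy. Either it approximates a rotator, and then neither primal recovery nor the proximal point algorithm beats the bounds valid for all maximally monotone operators. Or its members satisfy a three-point sector inequality, recovery is H\"older stable, and the proximal point residual is $O(1/n)$ rather than $O(1/\sqrt n)$. The inequality is self-dual, can be tested on derivatives, and is strictly weaker than angle-boundedness. There are also consequences for convex minimization. When one of the two functions is smooth or strongly convex, the Douglas--Rachford residual is $o(1/n)$ for \emph{every} step size. The same rate holds for every composition of proximal mappings that has a fixed point.
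\end{abstract}

\section{Introduction}

Our standing assumption is that
\boxedeqn{\text{$\big(X,\scal{\cdot}{\cdot}\big)$ is a real Hilbert space,}}
and $X\times X$ carries the Hilbert product norm. Let $A$ and $B$ be maximally monotone operators on $X$. Call $(z,k)$ a \emph{primal-dual pair} if $k\in Az$ and $-k\in Bz$. The first components of these pairs form the set $Z=\zer(A+B)$ of primal solutions. The second components form the set $K$ of solutions of the dual problem of Attouch and Th\'era \cite{AT}.

A monotone operator $A$ is \emph{paramonotone} if
\begin{equation}
x^*\in Ax,\quad y^*\in Ay,\quad \scal{x-y}{x^*-y^*}=0
\quad\Rightarrow\quad x^*\in Ay\text{ and }y^*\in Ax.
\end{equation}
Bauschke, Bo\c t, Hare and Moursi \cite{BBHM} showed that the primal-dual pairs always form a convex set, and that this set is the rectangle $Z\times K$ if $A$ and $B$ are paramonotone. Any one dual solution then yields all primal solutions. Write $J_A=(\Id+A)^{-1}$ and define the \emph{residuals}
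\boxedeqn{\rho_A(x,x^*):=\|x-J_A(x+x^*)\|,\qquad
\rho(z,k):=\max\{\rho_A(z,k),\rho_B(z,-k)\}.}
Then $\rho$ vanishes exactly at the primal-dual pairs, and the rectangle theorem \cite[Theorem~5.3]{BBHM} reads
\begin{equation}\label{e:exact}
\rho(z_1,k_1)=\rho(z_2,k_2)=0\quad\Rightarrow\quad\rho(z_1,k_2)=0.
\end{equation}

An algorithm, however, only makes $\rho$ small, and paramonotonicity by itself gives no uniform approximate version of \eqref{e:exact}. Indeed, \eqref{e:exact} can fail for the rotator $S$ by $\pi/2$ in the plane, while $S+\varepsilon\Id$ is paramonotone for every $\varepsilon>0$. For the same reason, paramonotonicity does not improve the worst-case rate of the proximal point algorithm.

\emph{We aim to identify the operators for which primal recovery is stable, and to show what this stability implies for splitting algorithms.}

The answer is a three-point inequality (Definition~\ref{d:sect}); we call the operators that satisfy it \emph{sectorial}. We prove the following.
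\begin{itemize}
\item Sectorial maximally monotone operators are paramonotone, and \eqref{e:exact} holds for them with a dimension-free H\"older estimate (Theorem~\ref{t:recover}). The exponent has the optimal order (Example~\ref{ex:sharp}).
\item For a class closed under scaling and affine changes of variables, uniform sectoriality, stable recovery, and the rate $O(1/n)$ for the proximal point residual are \emph{equivalent}. Any improvement at all on the general bound for recovery, or on the general bound for the residual at a single step, forces all three (Theorem~\ref{t:main}, our main result).
\item Sectoriality is characterized by a condition on derivatives (Theorem~\ref{t:diff}).
\item The Douglas--Rachford residual is $o(1/n)$ if both operators are sectorial and one is cocoercive or strongly monotone (Theorem~\ref{t:DR}). For convex functions, this removes the step size restriction from the known last-iterate rates (Corollary~\ref{c:convex}). The same rate holds for compositions of resolvents, including cyclic projections onto closed convex sets (Corollary~\ref{c:cyclic}).
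\end{itemize}

Subsequent work on paramonotonicity and the rectangle theorem, such as \cite{BWY,BMS}, is qualitative. The closest quantitative notion that we know is the angle-boundedness of Br\'ezis and Browder \cite{BB}, studied further by Baillon and Haddad \cite{BH}. Sectoriality is a symmetrized and strictly weaker form of it. Earlier rates of convergence are discussed in Remarks~\ref{r:ritt}, \ref{r:thresholds}, \ref{r:DR} and~\ref{r:cyclic}.

Section~\ref{s:sect} introduces sectorial operators, and Section~\ref{s:diff} gives the differential criterion. Recovery is treated in Section~\ref{s:recover} and rates in Section~\ref{s:rate}. The two topics meet in the dichotomy of Section~\ref{s:main}. Section~\ref{s:split} contains the applications to splitting.

For notation and standard facts we rely on \cite{BC}. In particular, $\Gamma$ is the set of proper lower semicontinuous convex functions on $X$, and $N_C$ and $P_C$ are the normal cone operator and the projector of a closed convex set $C$. If $A$ is maximally monotone, then $J_A$ is firmly nonexpansive, $R_A=2J_A-\Id$ is nonexpansive, and $\gr A=\menge{(J_Aw,w-J_Aw)}{w\in X}$. Since $2\rho_A(x,x^*)=\|x-x^*-R_A(x+x^*)\|$ and $\|h-h^*\|+\|h+h^*\|\le2\|(h,h^*)\|$,
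\begin{equation}\label{e:lip}
\text{$\rho_A$ and $\rho$ are $1$-Lipschitz on $X\times X$.}
\end{equation}

\section{Sectorial operators}\label{s:sect}

For points $p=(x,x^*)$, $q=(y,y^*)$ and $r=(z,z^*)$ of $X\times X$, set
\boxedeqn{\begin{aligned}
e(p,q)&:=\scal{x-y}{x^*-y^*},\\
\Sigma(p,q,r)&:=e(p,q)+e(q,r)+e(r,p),\\
\omega(p,q,r)&:=\scal{y-x}{z^*-x^*}-\scal{z-x}{y^*-x^*}.
\end{aligned}}
All three quantities are translation invariant. Moreover,
\begin{equation}\label{e:alt}
\omega(p,q,r)=\big(\scal{x}{y^*}-\scal{y}{x^*}\big)+\big(\scal{y}{z^*}-\scal{z}{y^*}\big)+\big(\scal{z}{x^*}-\scal{x}{z^*}\big),
\end{equation}
so $\omega$ changes sign when two points are interchanged. It is twice the symplectic area of the triangle $pqr$.

\begin{definition}[sectorial operator]\label{d:sect}
Let $\kappa\ge1$. A monotone operator $A\colon X\To X$ is \emph{$\kappa$-sectorial} if
\begin{equation}\label{e:sect}
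(\forall p,q,r\in\gr A)\quad|\omega(p,q,r)|\le\kappa\,\Sigma(p,q,r).
\end{equation}
It is \emph{sectorial} if it is $\kappa$-sectorial for some $\kappa$.
\end{definition}

The link with paramonotonicity comes from the \emph{skewed midpoints}
\begin{equation}
m_\theta(p,q):=\Big(\tfrac{1-\theta}2x+\tfrac{1+\theta}2y,\ \tfrac{1+\theta}2x^*+\tfrac{1-\theta}2y^*\Big),\qquad\theta\in[-1,1].
\end{equation}
Here $m_0(p,q)$ is the ordinary midpoint, while $m_1(p,q)=(y,x^*)$ is the point that occurs in the definition of paramonotonicity. We have the identity
\begin{equation}\label{e:mid}
\Sigma(p,q,r)-\theta\,\omega(p,q,r)=2e\big(m_\theta(p,q),r\big)+\tfrac{3+\theta^2}{2}\,e(p,q).
\end{equation}
To check it, translate so that $p=(0,0)$. Both sides then equal
$2\scal{y}{y^*}+2\scal{z}{z^*}-(1+\theta)\scal{y}{z^*}-(1-\theta)\scal{z}{y^*}$.

\begin{proposition}\label{p:examples}
Let $A\colon X\To X$ be monotone. Then the following hold.
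\begin{enumerate}
\item\label{p:ex1} $A$ is $1$-sectorial if and only if it is $3$-cyclically monotone. In particular, $\partial f$ is $1$-sectorial for every $f\in\Gamma$.
\item\label{p:ex2} Suppose that $A$ is \emph{angle-bounded} with constant $\sigma\ge1$, that is, $\scal{z-y}{x^*-z^*}\le\sigma e(p,q)$ for all $p,q,r\in\gr A$. Then $A$ is $(2\sigma-1)$-sectorial.
\item\label{p:ex3} Suppose that $G=\gr A$ is a linear subspace, and consider the condition
\begin{equation}\label{e:linear}
\big(\forall (u,u^*),(v,v^*)\in G\big)\quad
|\scal{u}{v^*}-\scal{v}{u^*}|\le\tau\big(\scal{u}{u^*}+\scal{v}{v^*}\big),
\end{equation}
where $\tau\ge0$. If \eqref{e:linear} holds, then $A$ is $\max\{1,\tau\}$-sectorial. If $A$ is $\kappa$-sectorial, then \eqref{e:linear} holds with $\tau=2\kappa$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:ex1}: We have $\Sigma+\omega=2(\scal{x-y}{x^*}+\scal{y-z}{y^*}+\scal{z-x}{z^*})$, and reversing the cycle changes the sign of $\omega$.

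\ref{p:ex2}: By \eqref{e:mid} with $\theta=1$, $\Sigma-\omega\ge-2(\sigma-1)e(p,q)\ge-2(\sigma-1)\Sigma$.

\ref{p:ex3}: For the first claim, apply \eqref{e:linear} to $q-p$ and $r-p$. For the second, change the sign of $(v,v^*)$ if necessary so that $\scal{u}{v^*}+\scal{v}{u^*}\ge0$. Then apply \eqref{e:sect} to $(0,0)$, $(u,u^*)$ and $(v,v^*)$.
\end{proof}

For a linear operator, \eqref{e:linear} says that the numerical range of the complexification lies in the sector of half-angle $\arctan\tau$ about the positive real axis \cite{Kato}. This explains the name.

\begin{definition}[copies and invariant classes]\label{d:copy}
A \emph{copy} of $A$ is an operator whose graph is the image of $\gr A$ under a mapping
\begin{equation}\label{e:copy}
(x,x^*)\mapsto\big(L^{-1}(x-u),\ \gamma L^*(x^*-u^*)\big),
\end{equation}
where $L\colon X\to X$ is a continuous linear bijection, $\gamma>0$, and $u,u^*\in X$. A set $\cA$ of maximally monotone operators on $X$ is an \emph{invariant class} if it contains all copies of its members.
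\end{definition}

Thus, passing to a copy changes the coordinates, the step size and the right-hand side of an inclusion. The subdifferential operators form an invariant class. So do the paramonotone maximally monotone operators, and so do the copies of any one maximally monotone operator.

\begin{proposition}[calculus]\label{p:calc}
Let $A$ and $B$ be $\kappa$-sectorial. Then so are $A^{-1}$, $A+B$, the parallel sum $(A^{-1}+B^{-1})^{-1}$, every copy of $A$, and $L^*AL$ for every continuous linear $L$. In particular, both members of the Attouch--Th\'era dual pair $\big(A^{-1},(-\Id)\circ B^{-1}\circ(-\Id)\big)$ are $\kappa$-sectorial.
\end{proposition}
\begin{proof}
Inversion preserves $\Sigma$ and changes the sign of $\omega$. Both $\Sigma$ and $\omega$ are linear in $(x^*,y^*,z^*)$, and both take the same value on a triple of points $(x,L^*x^*)$ as on the corresponding triple of points $(Lx,x^*)$. All claims follow.
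\end{proof}

\section{A differential criterion}\label{s:diff}

Condition \eqref{e:sect} involves distant points of the graph. Nevertheless, it can be verified infinitesimally, with a loss that does not depend on the dimension.

\begin{theorem}[differential criterion]\label{t:diff}
Let $A$ be maximally monotone and let $\tau\ge0$. Then the following hold.
\begin{enumerate}
\item\label{t:diff1} If $A\colon X\to X$ is continuously differentiable and the graph of every derivative $A'(x)$ satisfies \eqref{e:linear}, then $A$ is $84(1+\tau)$-sectorial.
\item\label{t:diff2} Let $X$ be finite-dimensional. At points $w$ where $J_A$ is differentiable, set
\[G_w:=\menge{(J_A'(w)h,\ h-J_A'(w)h)}{h\in X}.\]
If $G_w$ satisfies \eqref{e:linear} for almost every $w$, then $A$ is $84(1+\tau)$-sectorial. Conversely, if $A$ is $\kappa$-sectorial, then every $G_w$ satisfies \eqref{e:linear} with $\tau=2\kappa$.
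\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:diff1}: Take $x_1,x_2,x_3\in X$. Let $v_1,v_2,v_3\in\RR^2$ be the vertices of an equilateral triangle inscribed in the unit circle, and choose an affine mapping $v\mapsto Lv+u$ that sends each $v_i$ to $x_i$. The vector field $F(v):=L^*A(Lv+u)$ on $\RR^2$ is monotone. By \eqref{e:linear}, it satisfies $|\curl F|\le\tau\dive F$. The triples $(v_i,Fv_i)_i$ and $(x_i,Ax_i)_i$ have the same pairwise values $e_{ij}\ge0$, and the same $\Sigma$ and $\omega$.

Let $\ell$ be the affine field that agrees with $F$ at the three vertices, and set $W:=F-\ell$. The three edge vectors $h$ of the triangle satisfy $\sum hh^T=\frac92\Id$, and its area is $3\sqrt3/4$. Hence
\begin{equation}
\dive\ell=\tfrac29\Sigma\quad\text{and}\quad|\omega|=\tfrac{3\sqrt3}2\,|\curl\ell|.
\end{equation}
For a convex combination $v=\sum_j\lambda_jv_j$, the monotonicity of $F$ gives
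\begin{equation}
\scal{Wv}{v_i-v}\le\scal{\ell v-\ell v_i}{v-v_i}=\sum_j\lambda_je_{ij}-\sum_{j<k}\lambda_j\lambda_ke_{jk}\le\Sigma.
\end{equation}
Also, $\max_i\scal{Wv}{v_i}\ge\frac12\|Wv\|$. Therefore $\|Wv\|\le4\Sigma$ whenever $\|v\|\le\frac14$. By Green's theorem, the means of $\dive W$ and $\curl W$ over this disc are at most $32\Sigma$ in absolute value. Averaging $|\curl F|\le\tau\dive F$ over the disc, we obtain
\begin{equation}
|\omega|\le\tfrac{3\sqrt3}2\big(32+\tau(32+\tfrac29)\big)\Sigma\le84(1+\tau)\Sigma.
\end{equation}

\ref{t:diff2}: Let $\varepsilon>0$. The shear $(x,x^*)\mapsto(x+\varepsilon x^*,x^*)$ preserves $\omega$ and adds $\varepsilon\|x^*-y^*\|^2$ to $e(p,q)$. It maps $\gr A$ onto the graph of the Yosida approximation $A_\varepsilon$, which is monotone and Lipschitz continuous on $X$. The mapping $\Psi:=J_A+\varepsilon(\Id-J_A)$ is a bi-Lipschitz bijection of $X$, and $A_\varepsilon\circ\Psi=\Id-J_A$. By Rademacher's theorem and the chain rule, for almost every $x=\Psi w$ the graph of $A_\varepsilon'(x)$ is the shear of $G_w$. It therefore satisfies \eqref{e:linear}.

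This condition is convex in the derivative, so it holds everywhere for the mollifications of $A_\varepsilon$. By \ref{t:diff1}, these are $84(1+\tau)$-sectorial, and hence so is their pointwise limit $A_\varepsilon$. Now apply \eqref{e:sect} to the shear of a fixed triple in $\gr A$, and let $\varepsilon\downarrow0$.

For the converse, apply \eqref{e:sect} to the points of $\gr A$ with parameters $w+th_1$, $w+th_2$, $w+th_3$, divide by $t^2$, and let $t\downarrow0$. Thus $G_w$ is the graph of a $\kappa$-sectorial operator, and Proposition~\ref{p:examples}\ref{p:ex3} applies.
\end{proof}

\begin{remark}
A qualitative Jacobian test for the paramonotonicity of smooth mappings is due to Iusem \cite{Iusem}.
\end{remark}

\section{Paramonotonicity and primal recovery}\label{s:recover}

In this section,
\boxedeqn{\text{$A$ is maximally monotone and $\kappa$-sectorial, and }\ \alpha:=\frac1{2048\,\kappa^2}.}
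The idea is as follows. If $p,q\in\gr A$ and $e(p,q)$ is small, then \eqref{e:mid} places $m_{1/\kappa}(p,q)$ near the graph. This is only a small step from the midpoint towards $(y,x^*)$. We shall iterate the step, in the way a majority vote amplifies the bias of a coin. The intermediate points are not on the graph, so we must first extend \eqref{e:sect} beyond it.

Define the \emph{gap function} by
\begin{equation}
g(p):=\sup_{r\in\gr A}\big(-e(p,r)\big).
\end{equation}
It is the Fitzpatrick function \cite{Fitz} minus the duality pairing. We write $\dom g$ for the set on which it is finite. The next result is known (see \cite{Fitz,BuS}); we include the short proof.

\begin{proposition}\label{p:gap}
The function $g$ vanishes on $\gr A$, and $g\ge\rho_A^2$. Moreover,
\begin{equation}\label{e:weakadd}
(\forall p,q\in\dom g)\quad e(p,q)\ge-2g(p)-2g(q).
\end{equation}
\end{proposition}
\begin{proof}
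The first claim is monotonicity. If $a=J_A(x+x^*)$, then $r=(a,x+x^*-a)\in\gr A$ and $-e(p,r)=\rho_A(p)^2$. Finally, $e(\frac{p+q}2,r)=\frac12e(p,r)+\frac12e(q,r)-\frac14e(p,q)$ for every $r$. Hence $0\le g(\frac{p+q}2)\le\frac12g(p)+\frac12g(q)+\frac14e(p,q)$.
\end{proof}

\begin{proposition}\label{p:step}
Let $\theta=1/(16\kappa)$. Then
\begin{equation}\label{e:step}
(\forall p,q\in\dom g)\quad g\big(m_\theta(p,q)\big)\le|e(p,q)|+3g(p)+3g(q).
\end{equation}
\end{proposition}
\begin{proof}
On $\dom g$, set $\hat e(p,q):=e(p,q)+3g(p)+3g(q)$. By \eqref{e:weakadd}, $\hat e(p,q)\ge g(p)+g(q)\ge0$. Let $\hat\Sigma:=\Sigma+6(g(p)+g(q)+g(r))$ be the sum of $\hat e$ over the three sides of a triangle.

Fix $p,q\in\dom g$ and $\mu\ge1$, and suppose that
\begin{equation}\label{e:hyp}
(\forall r\in\gr A)\quad|\omega(p,q,r)|\le\mu\hat\Sigma(p,q,r).
\end{equation}
Let $\vartheta=\pm1/\mu$, $m=m_\vartheta(p,q)$, $c=(3+\vartheta^2)/4\in[\frac34,1]$, and $G=g(p)+g(q)$. For $r\in\gr A$, \eqref{e:mid} and \eqref{e:hyp} give $2e(m,r)+2ce(p,q)\ge-6G$. Thus
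\begin{equation}\label{e:gm}
g(m)\le c\,e(p,q)+3G.
\end{equation}
Now let $r\in\dom g$. Using \eqref{e:mid}, \eqref{e:weakadd} and \eqref{e:gm} in turn, we get
\begin{align*}
\vartheta\omega&=\Sigma-2e(m,r)-2ce(p,q)\\
&\le\Sigma+4g(m)+4g(r)-2ce(p,q)\\
&\le\hat\Sigma+2ce(p,q)+6G.
\end{align*}
Furthermore, $2ce(p,q)+6G=2c\hat e(p,q)+6(1-c)G\le(6-4c)\hat e(p,q)\le3\hat\Sigma$. Both signs of $\vartheta$ are allowed, so \eqref{e:hyp} implies
\begin{equation}\label{e:concl}
(\forall r\in\dom g)\quad|\omega(p,q,r)|\le4\mu\hat\Sigma(p,q,r).
\end{equation}

We use this implication twice, noting that $|\omega|$ and $\hat\Sigma$ are symmetric in the three points. By assumption, $|\omega|\le\kappa\hat\Sigma$ if all three points lie in $\gr A$. Hence $|\omega|\le4\kappa\hat\Sigma$ for triples in $\dom g$ with two points in $\gr A$. Hence $|\omega|\le16\kappa\hat\Sigma$ for triples in $\dom g$ with one point in $\gr A$. This is \eqref{e:hyp} for arbitrary $p,q\in\dom g$ with $\mu=16\kappa$, and \eqref{e:gm} yields \eqref{e:step}.
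\end{proof}

\begin{theorem}[quantitative paramonotonicity]\label{t:para}
Let $p=(x,x^*)$ and $q=(y,y^*)$ be in $\gr A$. Let $R>0$ and $\delta\ge0$ be such that $\|p-q\|\le R$ and $e(p,q)\le\delta R^2$. Then
\begin{equation}
\rho_A(y,x^*)\le3\delta^\alpha R.
\end{equation}
In particular, $A$ is paramonotone.
\end{theorem}
\begin{proof}
The case $\delta\ge1$ follows from \eqref{e:lip}, and the case $\delta=0$ follows by taking a limit. So assume that $0<\delta<1$. Set $\theta=1/(16\kappa)$, $a=(1+\theta)/2$, $b=(1-\theta)/2$, and
\[
P(s,t):=\big(x+s(y-x),\ x^*+t(y^*-x^*)\big),\qquad(s,t)\in[0,1]^2.
\]
Then $P(0,0)=p$, $P(1,1)=q$ and $P(1,0)=(y,x^*)$. Any two of these points satisfy $|e|\le\delta R^2$, and
\begin{equation}\label{e:coin}
m_\theta\big(P(s_0,t_0),P(s_1,t_1)\big)=P(bs_0+as_1,\ at_0+bt_1).
\end{equation}
Let $\pi_a$ and $\pi_b$ be the product probabilities on $\{0,1\}^n$ under which each coordinate equals $1$ with probability $a$ and $b$, respectively. We claim that
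\begin{equation}\label{e:claim}
\big(\forall E\subseteq\{0,1\}^n\big)\quad g\big(P(\pi_a(E),\pi_b(E))\big)\le\tfrac15(6^n-1)\,\delta R^2.
\end{equation}
For $n=0$, the point in question is $p$ or $q$. For the inductive step, let $E_0,E_1\subseteq\{0,1\}^{n-1}$ be the sections of $E$ with last coordinate $0$ and $1$. By \eqref{e:coin}, the point associated with $E$ is the skewed midpoint of those associated with $E_0$ and $E_1$. Since $1+\frac65(6^{n-1}-1)=\frac15(6^n-1)$, Proposition~\ref{p:step} proves the claim.

Now take $E=\menge{w}{\pi_a(w)\ge\pi_b(w)}$, $s=\pi_a(E)$ and $t=\pi_b(E)$. Bhattacharyya's bound from hypothesis testing (see \cite{Kailath}) is the estimate
\[
(1-s)+t=\sum_w\min\{\pi_a(w),\pi_b(w)\}\le\sum_w\sqrt{\pi_a(w)\pi_b(w)}=\big(2\sqrt{ab}\big)^n=(1-\theta^2)^{n/2}.
\]
Hence $\|P(1,0)-P(s,t)\|\le\exp(-n\theta^2/2)R$. By \eqref{e:lip}, Proposition~\ref{p:gap} and \eqref{e:claim},
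\begin{equation}
\rho_A(y,x^*)\le\Big(\exp(-n\theta^2/2)+\sqrt{6^n\delta/5}\,\Big)R.
\end{equation}
Choose $n=\lceil\frac14\ln(1/\delta)\rceil$. The first term is at most $\delta^{\theta^2/8}=\delta^\alpha$. Because $\ln6<2$, the second is at most $\sqrt{6/5}\,\delta^{1/4}\le2\delta^\alpha$.
\end{proof}

\begin{theorem}[stable recovery]\label{t:recover}
Suppose that $B$, too, is maximally monotone and $\kappa$-sectorial. Let $R>0$ and $\delta\in[0,1]$, and suppose that
\[
\|(z_1,k_1)-(z_2,k_2)\|\le R,\qquad\rho(z_1,k_1)\le\delta R,\qquad\rho(z_2,k_2)\le\delta R.
\]
Then
\begin{equation}\label{e:recover}
\rho(z_1,k_2)\le7\delta^\alpha R.
\end{equation}
\end{theorem}
\begin{proof}
Write $z=z_1-z_2$ and $k=k_1-k_2$. Set $a_i=J_A(z_i+k_i)$, $a_i^*=z_i+k_i-a_i$, and $p_i=(a_i,a_i^*)\in\gr A$. Then $p_1-p_2=(z-u,k+u)$ for some $u$ with $\|u\|\le2\delta R$. Hence
\[
e(p_1,p_2)=\scal zk+\scal{u}{z-k}-\|u\|^2\le\scal zk+3\delta R^2.
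\]
The same computation for $B$ and the points $(z_i,-k_i)$ gives $0\le-\scal zk+3\delta R^2$. Therefore $e(p_1,p_2)\le6\delta R^2$. Firm nonexpansiveness gives $\|p_1-p_2\|\le\|z+k\|\le\sqrt2R$. By Theorem~\ref{t:para},
\[
\rho_A(a_1,a_2^*)\le3(3\delta)^\alpha\sqrt2R\le5\delta^\alpha R.
\]
Since $\|(z_1,k_2)-(a_1,a_2^*)\|\le\sqrt2\delta R$, we obtain $\rho_A(z_1,k_2)\le7\delta^\alpha R$. Exchanging the roles of $A$ and $B$ gives the same bound for $\rho_B(z_1,-k_2)$.
\end{proof}

Thus, within a bounded region, one approximate dual solution certifies every approximate primal solution. Angle-boundedness says that $g(y,x^*)\le\sigma e(p,q)$. For angle-bounded operators, the last proof therefore gives the exponent $1/2$, with a constant depending on $\sigma$. For sectorial operators, the exponent must decay like $\kappa^{-2}$.

\begin{example}[the order of the exponent is optimal]\label{ex:sharp}
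Let $X=\RR^2$ and $N\ge1$. Define $\varphi\in\Gamma$ by $\varphi(s,t)=(st)^{-N}$ for $s,t>0$, and $\varphi=+\infty$ elsewhere. Let $A$ be the partial inverse \cite{Spingarn} of $\partial\varphi$ given by
\[
\gr A=\menge{\big((s,\partial_t\varphi(s,t)),\,(\partial_s\varphi(s,t),t)\big)}{s,t>0},
\]
and let $B=N_{\RR\times\{0\}}$. Then $A$ and $B$ are maximally monotone and $144\sqrt N$-sectorial. However, \eqref{e:recover} fails for every exponent larger than $1/(N+1)$, whatever constant replaces $7$. In particular, $A$ is not angle-bounded when $N>1$.
\end{example}
\begin{proof}
The interchange of coordinates that turns $\gr\partial\varphi$ into $\gr A$ preserves $e$, so $A$ is maximally monotone. Let $H$ be the Hessian of $\varphi$ at $(s,t)$. The tangent vectors to $\gr A$ there are $(u,u^*)=((h_1,(Hh)_2),((Hh)_1,h_2))$ with $h\in\RR^2$, and $\scal u{u^*}=\scal h{Hh}$. If $(v,v^*)$ corresponds to $h'$, then
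\[
|\scal u{v^*}-\scal v{u^*}|=2|H_{12}\det(h,h')|\le\frac{2|H_{12}|}{\sqrt{\det H}}\sqrt{\scal h{Hh}\scal{h'}{Hh'}}.
\]
We have $H_{11}=N(N+1)\varphi/s^2$, $H_{22}=N(N+1)\varphi/t^2$ and $H_{12}=N^2\varphi/(st)$. So \eqref{e:linear} holds with $\tau=N/\sqrt{2N+1}\le\sqrt{N/2}$. Theorem~\ref{t:diff}\ref{t:diff2} now gives the stated sectoriality constant.

Take $(z_1,k_1)=((1,0),(0,t))$ and $(z_2,k_2)=((t,0),(0,1))$, and let $t\to+\infty$. Then $(z_i,-k_i)\in\gr B$ and $\dist((z_i,k_i),\gr A)=O(t^{-N})$. Thus the hypotheses of Theorem~\ref{t:recover} hold with $R=\sqrt2t$ and $\delta=O(t^{-N-1})$. On the other hand, $(z_1,k_2)=((1,0),(0,1))$ does not depend on $t$, and it is not in $\gr A$ because $\nabla\varphi(1,1)\ne0$. So $\rho(z_1,k_2)$ is a positive constant, while $\delta^\beta R\to0$ for every $\beta>1/(N+1)$.
\end{proof}

\section{Rates of asymptotic regularity}\label{s:rate}

We now transfer \eqref{e:sect} to nonexpansive mappings. For $T\colon X\to X$, set
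\boxedeqn{D_T(x,y):=\|x-y\|^2-\|Tx-Ty\|^2.}
When a triple $x,y,z\in X$ has been fixed, we write $\Sigma_T:=D_T(x,y)+D_T(y,z)+D_T(z,x)$. For mappings $u,v\colon X\to X$, we also write
\begin{equation}
[u,v]:=\omega\big((ux,vx),(uy,vy),(uz,vz)\big).
\end{equation}
This bracket is bilinear and antisymmetric in $(u,v)$.

\begin{definition}\label{d:T}
For $\lambda\ge1$, let $\cT_\lambda$ be the set of mappings $T\colon X\to X$ such that, for all $x,y,z\in X$,
\begin{subequations}
\begin{align}
\|(x-Tx)-(y-Ty)\|^2&\le\lambda D_T(x,y),\label{e:Ta}\\
\big|[\Id,T]\big|&\le\lambda\Sigma_T.\label{e:Tb}
\end{align}
\end{subequations}
\end{definition}

Condition \eqref{e:Ta} says that $T$ is averaged. The sets $\cT_\lambda$ increase with $\lambda$.

\begin{proposition}\label{p:resolvent}
If $A$ is maximally monotone and $\kappa$-sectorial, then $J_A\in\cT_\kappa$.
\end{proposition}
\begin{proof}
Set $a=J_A$ and $k=\Id-J_A$, so that $(ax,kx)\in\gr A$ for every $x$. Then
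\[
D_{J_A}(x,y)=2\scal{ax-ay}{kx-ky}+\|kx-ky\|^2\quad\text{and}\quad[\Id,J_A]=[a+k,a]=-[a,k].
\]
Both conditions follow.
\end{proof}

There is no objective function to serve as a Lyapunov function in the next result. In its place, we triangulate long pieces of the orbit dyadically and average over the position of the triangulation.

\begin{theorem}[rate of the residual]\label{t:rate}
Let $T\in\cT_\lambda$ with $\Fix T\ne\varnothing$, let $x_0\in X$, and set $x_n=T^nx_0$. Then
\begin{equation}\label{e:rate}
(\forall n\ge1)\quad\|x_{n+1}-x_n\|\le\frac{46\lambda\,\dist(x_0,\Fix T)}{n},
\qquad\text{and}\qquad n\|x_{n+1}-x_n\|\to0.
\end{equation}
\end{theorem}
\begin{proof}
Let $z=P_{\Fix T}x_0$, $R=\|x_0-z\|$, $D=D_T$, and $r_n=\|x_{n+1}-x_n\|$. The sequences $(r_n)$ and $(\|x_n-z\|)$ are nonincreasing. Telescoping gives, for $N\ge0$ and $l\ge1$,
\begin{equation}\label{e:tele}
\eta_N:=\sum_{i\ge N}D(x_i,z)\le R^2,\qquad
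\sum_{i\ge N}D(x_i,x_{i+l})\le\|x_N-x_{N+l}\|^2\le l^2r_N^2.
\end{equation}
In particular, $\eta_N\to0$.

Define the antisymmetric function $b(x,y):=\|x-Ty\|^2-\|y-Tx\|^2$. By \eqref{e:alt}, the sum of $b$ around any triangle equals $-2[\Id,T]$. Hence \eqref{e:Tb} gives, for all $x,y,w\in X$,
\begin{equation}\label{e:tri}
b(x,y)+b(y,w)-b(x,w)\le2\lambda\big(D(x,y)+D(y,w)+D(x,w)\big).
\end{equation}
Note that $b(x,z)=D(x,z)$. Moreover, by the parallelogram law and \eqref{e:Ta},
\begin{equation}\label{e:edge}
b(x_j,x_{j+1})=\|x_j-x_{j+2}\|^2\ge4r_{j+1}^2-\lambda D(x_j,x_{j+1}).
\end{equation}

Let $L=2^m$ with $m\ge0$. Let $\mathcal I$ be the set of dyadic subintervals of $[0,L]$ of length at least $1$; for $0\le j\le m$, it has $L/2^j$ members of length $2^j$. Fix $i\ge0$. We add up \eqref{e:tri} for the triple $(x_i,x_{i+L},z)$ and for all triples $(x_{i+s},x_{i+(s+t)/2},x_{i+t})$ with $[s,t]\in\mathcal I$ and $t-s\ge2$. The left-hand sides telescope to
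\[
\sum_{j=i}^{i+L-1}b(x_j,x_{j+1})+D(x_{i+L},z)-D(x_i,z).
\]
On the right-hand sides, each interval of length $1$ occurs once, and each longer interval occurs twice. Combining this with \eqref{e:edge}, we find
\begin{equation}
4Lr_{i+L}^2\le(2\lambda+1)D(x_i,z)+(2\lambda-1)D(x_{i+L},z)+4\lambda\sum_{[s,t]\in\mathcal I}D(x_{i+s},x_{i+t}).
\end{equation}
Now sum over $i=N,\dots,N+W-1$, where $W\ge1$. By \eqref{e:tele}, and because $\sum_{[s,t]\in\mathcal I}(t-s)^2=L(2L-1)\le2L^2$,
\begin{equation}\label{e:rec}
r_{N+W+L-1}^2\le\frac{\lambda\eta_N}{LW}+\frac{2\lambda L}{W}\,r_N^2.
\end{equation}

Set $u_n=n^2r_n^2$, and suppose that $n\ge128\lambda$. Take $N=\lfloor n/2\rfloor$, $W=\lceil n/4\rceil$, and the power of two $L$ with $n/(256\lambda)<L\le n/(128\lambda)$. Then $N+W+L-1\le n$, so \eqref{e:rec} gives $r_n^2\le1024\lambda^2\eta_N/n^2+r_N^2/16$. Since $n^2\le8N^2$,
\begin{equation}\label{e:un}
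u_n\le1024\lambda^2\eta_{\lfloor n/2\rfloor}+\tfrac12u_{\lfloor n/2\rfloor}.
\end{equation}
If instead $n<128\lambda$, then \eqref{e:Ta} gives $nr_n^2\le\sum_jr_j^2\le\lambda\eta_0$, and so $u_n\le128\lambda^2R^2$. By induction, $u_n\le2048\lambda^2R^2\le(46\lambda R)^2$ for all $n$. Finally, \eqref{e:un} yields $\limsup u_n\le\frac12\limsup u_n$, whence $u_n\to0$.
\end{proof}

\begin{example}[the order $\lambda/n$ is optimal]
Let $S$ be the rotator by $\pi/2$ in $\RR^2$, let $\kappa\ge1$ and $n\ge\kappa^2$, and set $A=(\Id+\kappa S)/n$. Then \eqref{e:linear} holds with $\tau=\kappa$, so $J_A\in\cT_\kappa$. The mapping $\Id+A$ multiplies squared norms by $(1+1/n)^2+\kappa^2/n^2\le1+4/n$. Hence, for a unit vector $x$,
\[
\|J_A^{n+1}x-J_A^nx\|=\|AJ_A^{n+1}x\|\ge\frac\kappa n\Big(1+\frac4n\Big)^{-(n+1)/2}\ge\exp(-4)\,\frac\kappa n.
\]
\end{example}

\begin{remark}\label{r:ritt}
For a linear contraction, the bound $\|T^{n+1}-T^n\|=O(1/n)$ is the Ritt property. It is known to hold when the numerical range lies in a Stolz domain; see \cite{DD,BS}. Theorem~\ref{t:rate} is a nonlinear counterpart of this fact, whose usual proof relies on complex resolvent estimates.
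\end{remark}

\section{The dichotomy}\label{s:main}

In \cite[Remark~5.7]{BBHM}, the failure of primal recovery is illustrated with rotators. We now show that they are the only obstruction to stable recovery.

\begin{proposition}[extracting a rotator]\label{p:rotator}
Let $\cA$ be an invariant class, and suppose that there is no $\kappa$ for which all of its members are $\kappa$-sectorial. Then there exist a two-dimensional subspace $\Pi$ of $X$ and a rotator $S\colon\Pi\to\Pi$ by a right angle with the following property. For all $\gamma>0$ and $\varepsilon>0$, some $A\in\cA$ satisfies $0\in A0$ and
\begin{equation}\label{e:approx}
\|J_Ax-J_{\gamma S}x\|\le\varepsilon\quad\text{for all $x\in\Pi$ with $\|x\|\le1$.}
\end{equation}
\end{proposition}
\begin{proof}
The mapping \eqref{e:copy} multiplies $\Sigma$ and $\omega$ by the same positive factor. After translating, scaling and relabelling, we therefore find operators $A_j\in\cA$ whose graphs contain triples $(0,0)$, $(y_1,y_1^*)$, $(y_2,y_2^*)$, depending on $j$, with $\omega=2\gamma$ and $\Sigma\to0$. Define the $2\times2$ matrix $M$ by $M_{ab}=\scal{y_a}{y_b^*}$. The three nonnegative terms of $\Sigma$ are $M_{11}$, $M_{22}$ and $M_{11}+M_{22}-M_{12}-M_{21}$, while $\omega=M_{12}-M_{21}$. Hence
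\begin{equation}\label{e:M}
M\to\gamma\begin{pmatrix}0&1\\-1&0\end{pmatrix}\quad\text{as $j\to\infty$.}
\end{equation}
For large $j$, the matrix $M$ is invertible. Then $U=\operatorname{span}\{y_1,y_2\}$ and $V=\operatorname{span}\{y_1^*,y_2^*\}$ are two-dimensional, and $X$ is the direct sum of $U$ and $V^\perp$.

Fix a two-dimensional subspace $\Pi$ with orthonormal basis $e_1,e_2$, and let $S$ be the rotator with $Se_1=-e_2$ and $Se_2=e_1$. Let $L$ be linear, with $Le_1=y_1$ and $Le_2=y_2$, and let it map $\Pi^\perp$ isometrically onto $V^\perp$. Then $L$ is a continuous bijection, and $L^*y_b^*=M_{1b}e_1+M_{2b}e_2$. Replace $A_j$ by its copy $L^*A_jL$. By \eqref{e:M}, the graphs now contain $(0,0)$ and points tending to $(e_b,\gamma Se_b)$, for $b=1,2$.

Consequently, the nonexpansive mappings $Q_j:=R_{A_j}$ converge to the linear isometry $R_{\gamma S}$ at the three affinely independent points $v_0=0$, $v_1=e_1+\gamma Se_1$ and $v_2=e_2+\gamma Se_2$. For a convex combination $v=\sum_a\lambda_av_a$,
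\begin{align*}
\Big\|Q_jv-\sum_a\lambda_aQ_jv_a\Big\|^2
&=\sum_a\lambda_a\|Q_jv-Q_jv_a\|^2-\sum_{a<b}\lambda_a\lambda_b\|Q_jv_a-Q_jv_b\|^2\\
&\le\sum_{a<b}\lambda_a\lambda_b\big(\|v_a-v_b\|^2-\|Q_jv_a-Q_jv_b\|^2\big)\to0.
\end{align*}
Thus $J_{A_j}\to J_{\gamma S}$ uniformly on the triangle. This triangle contains a disc in $\Pi$, with centre $c$ and radius $s>0$, say. The operator with graph $s^{-1}\big(\gr A_j-(J_{A_j}c,\,c-J_{A_j}c)\big)$ is a copy of $A_j$. Its resolvent is $x\mapsto s^{-1}\big(J_{A_j}(c+sx)-J_{A_j}c\big)$, so it has the required properties for large $j$.
\end{proof}

\begin{theorem}[stable recovery is equivalent to fast convergence]\label{t:main}
Let $\cA$ be an invariant class of maximally monotone operators on $X$. Then the following are equivalent.
\begin{enumerate}
\item\label{m1} There exists $\kappa$ such that every $A\in\cA$ is $\kappa$-sectorial.
\item\label{m2} {\rm(H\"older recovery.)} There exist $C,\beta>0$ with the following property. For all $A,B\in\cA\cup\menge{\partial f}{f\in\Gamma}$ and all $\delta\in[0,1]$, the conditions
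\begin{equation}\label{e:data}
\|(z_1,k_1)-(z_2,k_2)\|\le1,\qquad\rho(z_1,k_1)\le\delta,\qquad\rho(z_2,k_2)\le\delta
\end{equation}
imply $\rho(z_1,k_2)\le C\delta^\beta$.
\item\label{m3} {\rm(Some gain in recovery.)} There exist $\delta>0$ and $c<\frac12$ such that \eqref{e:data} implies $\rho(z_1,k_2)\le c$ whenever $A\in\cA$ and $B$ is the normal cone operator of a line.
\item\label{m4} {\rm(Fast proximal point algorithm.)} There exists $C$ such that, for every $A\in\cA$ with a zero,
\[
(\forall x\in X)(\forall n\ge1)\quad\|J_A^{n+1}x-J_A^nx\|\le\frac Cn\dist(x,\zer A).
\]
\item\label{m5} {\rm(Some gain at one step.)} There exist $n\ge1$ and $c<c_n:=\sqrt{n^n/(n+1)^{n+1}}$, with $c\ge0$, such that, for every $A\in\cA$ with a zero,
\[
(\forall x\in X)\quad\|J_A^{n+1}x-J_A^nx\|\le c\,\dist(x,\zer A).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{m1}$\Rightarrow$\ref{m2}: Combine Theorem~\ref{t:recover} and Proposition~\ref{p:examples}\ref{p:ex1}.

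\ref{m2}$\Rightarrow$\ref{m3}: Take $\delta$ so small that $C\delta^\beta\le\frac14$.

\ref{m3}$\Rightarrow$\ref{m1}: Suppose that \ref{m1} fails. Apply Proposition~\ref{p:rotator} with $\gamma=1$ and $\varepsilon<\min\{\delta,\frac12-c\}$. Take $u\in\Pi$ with $\|u\|=1/\sqrt2$, and set $B=N_{\RR u}$, $(z_1,k_1)=(u,Su)$ and $(z_2,k_2)=(0,0)$. We have $\|u+Su\|=1$, $J_S(u+Su)=u$ and $-Su\in Bu$. Hence \eqref{e:data} holds. However,
\[
\rho(z_1,k_2)\ge\|u-J_Au\|\ge\|u-J_Su\|-\varepsilon=\tfrac12-\varepsilon>c.
\]

\ref{m1}$\Rightarrow$\ref{m4}: Combine Proposition~\ref{p:resolvent} and Theorem~\ref{t:rate}.

\ref{m4}$\Rightarrow$\ref{m5}: Since $c_n\ge1/\sqrt{3(n+1)}$, we have $C/n<c_n$ for large $n$.

\ref{m5}$\Rightarrow$\ref{m1}: Suppose that \ref{m1} fails, and apply Proposition~\ref{p:rotator} with $\gamma=1/\sqrt n$. Let $x\in\Pi$ be a unit vector, so that $\dist(x,\zer A)\le1$. The points $J_{\gamma S}^ix$ stay in the unit disc of $\Pi$. By \eqref{e:approx} and the nonexpansiveness of $J_A$, it follows inductively that $\|J_A^ix-J_{\gamma S}^ix\|\le i\varepsilon$. Therefore
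\[
\|J_A^{n+1}x-J_A^nx\|\ge\frac{\gamma}{(1+\gamma^2)^{(n+1)/2}}-(2n+1)\varepsilon=c_n-(2n+1)\varepsilon.
\]
For small $\varepsilon$, this exceeds $c$.
\end{proof}

\begin{remark}[the two thresholds]\label{r:thresholds}
The numbers $\frac12$ and $c_n$ are the bounds that monotonicity alone provides. If \eqref{e:data} holds with $\delta=0$, then the midpoint of the two pairs is again a primal-dual pair \cite[Corollary~3.7]{BBHM}, and \eqref{e:lip} gives $\rho(z_1,k_2)\le\frac12$. Gu and Yang \cite{GY} proved that the inequality in \ref{m5} holds with $c=c_n$ for every maximally monotone operator, and that a rotator attains it. The rates $O(1/\sqrt n)$ for monotone operators and $O(1/n)$ for subdifferential operators go back to Br\'ezis and Lions \cite{BL}. By Theorem~\ref{t:main}, no invariant class has a worst-case rate strictly between these two.
\end{remark}

\begin{remark}
Invariance is used only in \ref{m3}$\Rightarrow$\ref{m1} and \ref{m5}$\Rightarrow$\ref{m1}. For a single operator, the theorem therefore characterizes the estimates that are uniform over all of its copies. It does not claim that sectoriality is necessary for an estimate in one fixed system of coordinates.
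\end{remark}

\section{Splitting algorithms}\label{s:split}

Splitting operators built from convex functions are usually not proximal mappings. They often belong to some $\cT_\lambda$, however, and so Theorem~\ref{t:rate} is informative even for convex minimization.

\begin{theorem}[Douglas--Rachford algorithm]\label{t:DR}
Let $A$ and $B$ be maximally monotone and $\kappa$-sectorial, and let $\beta>0$. Suppose that one of $A$, $B$, $A^{-1}$, $B^{-1}$ is $\beta$-strongly monotone. Then
\begin{equation}
T:=\Id-J_A+J_BR_A\in\cT_\lambda,\quad\text{where }\lambda=\kappa+1/\sqrt\beta.
\end{equation}
Consequently, if $\zer(A+B)\ne\varnothing$, then every sequence $x_n=T^nx_0$ satisfies \eqref{e:rate}.
\end{theorem}
\begin{proof}
Consider the mappings $a=J_A$, $k=\Id-a$, $b=J_BR_A$, $l=R_A-b$ and $d=\Id-T$. Then $(a,k)$ takes values in $\gr A$, $(b,l)$ takes values in $\gr B$, and $d=a-b=k+l$. Write $\Delta u=ux-uy$ for a mapping $u$, and set
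\[
E(x,y):=\scal{\Delta a}{\Delta k}+\scal{\Delta b}{\Delta l},
\]
a sum of two nonnegative terms. We have
\[
\scal{x-y}{\Delta d}=\scal{\Delta a}{\Delta k}+\scal{\Delta b+\Delta d}{\Delta l}+\scal{\Delta k}{\Delta d}=E(x,y)+\|\Delta d\|^2.
\]
Hence
\begin{equation}\label{e:DRD}
D_T(x,y)=2E(x,y)+\|dx-dy\|^2,
\end{equation}
which gives \eqref{e:Ta}.

Now fix a triple $x,y,z$. Since $[d,l]=[d,d-k]=[k,d]$, we have $[a,d]=[a,k]+[b,l]+[k,d]$. Since $\Id=a+k$, it follows that
\begin{equation}\label{e:DRw}
-[\Id,T]=[\Id,d]=[a,k]+[b,l]+2[k,d]=-[a,k]-[b,l]+2[a,d].
\end{equation}
Also, $[k,d]=-[l,d]$ and $[a,d]=[b,d]$. By hypothesis, one mapping $w\in\{a,b,k,l\}$ satisfies $\beta\|\Delta w\|^2\le E$ for all pairs of points. For this $w$, \eqref{e:DRD} gives
\[
2|[w,d]|\le\frac2{\sqrt\beta}\Big(\sqrt{E(x,y)}\,\|dz-dx\|+\sqrt{E(x,z)}\,\|dy-dx\|\Big)
\le\frac{D_T(x,y)+D_T(x,z)}{\sqrt\beta}.
\]
Sectoriality and \eqref{e:DRD} give $|[a,k]|+|[b,l]|\le\kappa\Sigma_T$. Thus \eqref{e:DRw} yields \eqref{e:Tb}. Finally, $J_A(\Fix T)=\zer(A+B)$ (see \cite[Corollary~4.7]{BBHM}), so Theorem~\ref{t:rate} applies.
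\end{proof}

\begin{corollary}[convex minimization with any step size]\label{c:convex}
Let $f,h\in\Gamma$ satisfy $\zer(\partial f+\partial h)\ne\varnothing$, and let $\gamma>0$ be arbitrary. Let $T$ be the Douglas--Rachford operator of $A=\gamma\partial f$ and $B=\gamma\partial h$. Set $x_n=T^nx_0$, $a_n=J_Ax_n$, $b_n=J_BR_Ax_n$, $r_n=\|x_{n+1}-x_n\|$ and $R=\dist(x_0,\Fix T)$. Then the following hold for $n\ge1$.
\begin{enumerate}
\item\label{c1} If $f$ has an $L$-Lipschitz gradient on $X$, where $L>0$, then
\[
r_n\le\frac{46(1+\sqrt{\gamma L})R}{n}\quad\text{and}\quad(f+h)(b_n)-\min(f+h)\le\big(L+1/\gamma\big)R\,r_n.
\]
\item\label{c2} If $f$ is $\sigma$-strongly convex, where $\sigma>0$, and $z$ is the minimizer of $f+h$, then
\[
r_n\le\frac{46(1+1/\sqrt{\gamma\sigma})R}{n}\quad\text{and}\quad\|a_n-z\|^2\le\frac{R\,r_n}{\gamma\sigma}.
\]
\end{enumerate}
In both cases, $r_n=o(1/n)$.
\end{corollary}
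\begin{proof}
Both operators are $1$-sectorial. Let $\bar x=P_{\Fix T}x_0$. Then $z:=J_A\bar x=J_BR_A\bar x$ minimizes $f+h$.

\ref{c1}: By the Baillon--Haddad theorem \cite{BH}, $A^{-1}$ is $1/(\gamma L)$-strongly monotone, so Theorem~\ref{t:DR} applies. In the notation of its proof, $lx_n=a_n-b_n-\gamma\nabla f(a_n)\in\gamma\partial h(b_n)$. Hence
\[
\gamma^{-1}(a_n-b_n)+\nabla f(b_n)-\nabla f(a_n)\in\partial(f+h)(b_n).
\]
This vector has norm at most $(L+1/\gamma)r_n$. Since $\|b_n-z\|\le\|x_n-\bar x\|\le R$, the subgradient inequality gives the second bound.

\ref{c2}: Apply Theorem~\ref{t:DR} with $\beta=\gamma\sigma$. By \eqref{e:DRD}, $2\gamma\sigma\|a_n-z\|^2\le D_T(x_n,\bar x)\le2Rr_n$.
\end{proof}

\begin{remark}[earlier Douglas--Rachford rates]\label{r:DR}
In the setting of \ref{c1}, Davis and Yin \cite{DY} proved the last-iterate rate $o(1/n)$, for the residual and for the objective error, when $\gamma L$ is below a threshold of about $1.247$. For arbitrary $\gamma$, they obtained this rate for the objective error at the \emph{best} iterate. Liu and Hu \cite[Corollary~7]{LH} recently proved the last-iterate objective rate $o(1/n)$ for $\gamma L\le15/7$. In the setting of \ref{c2}, the last-iterate rate in \cite{DY} for $\|a_n-z\|^2$ with arbitrary $\gamma$ is $o(1/\sqrt n)$. Corollary~\ref{c:convex} needs no restriction on $\gamma$. Its numerical constants are not sharp.
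\end{remark}

We finish with compositions and averages.

\begin{proposition}\label{p:comp}
Let $T_1,\dots,T_m\in\cT_\lambda$, where $m\ge2$. Then the following hold.
\begin{enumerate}
\item\label{pc1} Every convex combination of $T_1,\dots,T_m$ belongs to $\cT_\lambda$.
\item\label{pc2} $T_m\cdots T_1\in\cT_{m\lambda}$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{pc1}: The left-hand sides of \eqref{e:Ta} and \eqref{e:Tb} are convex in $T$, and the right-hand sides are concave in $T$.

\ref{pc2}: Set $u_0=\Id$, $u_j=T_ju_{j-1}$, $d_j=u_{j-1}-u_j$ and $T=u_m$. Then $\Id-T=\sum_jd_j$ and $D_T(x,y)=\sum_jD_{T_j}(u_{j-1}x,u_{j-1}y)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:cs}
\Big(\sum_j\|d_jx-d_jy\|\Big)^2\le m\lambda D_T(x,y),
\end{equation}
which gives \eqref{e:Ta}. Next, since $\Id=u_{j-1}+\sum_{i<j}d_i$,
\[
-[\Id,T]=\sum_j[u_{j-1},d_j]+\sum_{i<j}[d_i,d_j].
\]
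By \eqref{e:Tb} for each $T_j$, the first sum is at most $\lambda\Sigma_T$ in absolute value. By \eqref{e:cs}, the absolute value of the second is at most
\[
\sum_{i\ne j}\|d_iy-d_ix\|\,\|d_jz-d_jx\|\le m\lambda\sqrt{D_T(x,y)D_T(x,z)}\le\tfrac m2\lambda\Sigma_T.
\]
It remains to note that $1+m/2\le m$.
\end{proof}

\begin{corollary}[cyclic resolvents and projections]\label{c:cyclic}
Let $A_1,\dots,A_m$ be maximally monotone and $\kappa$-sectorial. Suppose that $T=J_{A_m}\cdots J_{A_1}$ has a fixed point, and set $x_n=T^nx_0$. Then, for $n\ge1$,
\begin{equation}
\|x_{n+1}-x_n\|\le\frac{46\,m\kappa\,\dist(x_0,\Fix T)}n,\qquad\text{and}\qquad\|x_{n+1}-x_n\|=o(1/n).
\end{equation}
This applies with $\kappa=1$ to compositions of proximal mappings. If $T=P_{C_m}\cdots P_{C_1}$, where the $C_j$ are closed convex sets with a common point, then also $\max_j\dist(x_n,C_j)=o(1/\sqrt n)$.
\end{corollary}
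\begin{proof}
Combine Propositions~\ref{p:resolvent} and~\ref{p:comp} with Theorem~\ref{t:rate}. For the last claim, take $z\in\bigcap_jC_j$. In the notation of the previous proof, $u_jx_n\in C_j$ and $d_jz=0$. So \eqref{e:cs} gives
\[
\dist(x_n,C_j)^2\le mD_T(x_n,z)\le2m\|x_0-z\|\,\|x_{n+1}-x_n\|.\qedhere
\]
\end{proof}

\begin{remark}\label{r:cyclic}
For closed linear subspaces, these orders of convergence are known from the theory of Ritt operators; see Badea and Seifert \cite{BS} and Reich and Zalas \cite{RZ}. For general convex sets, averagedness alone gives $\|x_{n+1}-x_n\|=o(1/\sqrt n)$. The first part of Corollary~\ref{c:cyclic} does not require the sets to intersect.
\end{remark}

\end{document}
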